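# Separating Finite-Level Signals with Arbitrarily Many Abrupt Changes from Gaussian Noise with Arbitrary Unknown Autocorrelation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for distinguishing changes in mean from autocorrelated noise usually rely on a restricted form of dependence and on long segments. We show that neither is needed when the mean takes a bounded number of unknown values. The noise may be any Gaussian process with stationary increments, and the mean may change at every observation. Given only upper bounds on the number of levels, their magnitude and the noise variance, we construct an estimator that recovers the cusum curve of the mean, uniformly over all such signals and noise processes. If there are $o(n)$ changes in $n$ observations, it recovers the mean itself in average absolute error, up to an additive constant. The estimator is not computationally practical, and we give no useful rate for it.

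For testing we obtain a sharp threshold, attained in $O(n\log n)$ time. Suppose a signal has two levels $\delta$ apart, each occupied at least a quarter of the time, and the noise variance is at most a known $\sigma^2$. To first order in the exponent, all such signals are detectable precisely when their average segment length exceeds $\exp(2\pi^2\sigma^2/\delta^2)$. No minimum spacing is assumed.

## 1 Introduction

In many applications of changepoint detection a signal switches between a few levels and is observed on top of a wandering baseline. Ion channel recordings are a standard example (Hotz et al., 2013). Suppose that the local average of such a recording rises. The baseline may have drifted upwards, or the channel may have started to spend more time open, in bursts too short to see individually. These explanations have different scientific meanings. We ask whether the data can decide between them when we have no model for either the switching or the autocorrelation.

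Romano, Rigaill, Runge and Fearnhead (2022) show how badly standard methods can confuse noise with abrupt changes. Their method, DeCAFS, models the nuisance variation as a random walk plus an AR(1) process. They prove in-fill consistency for a fixed number of changes, provided that the true covariance is dominated by a multiple of the fitted one and that the penalty is scaled by this multiple.

Other work restricts the problem in similar ways. Lavielle and Moulines (2000) bound the growth of partial sums of the noise, and Chakar et al. (2017) and Cho and Fryzlewicz (2024) use autoregressive models. Keshavarz et al. (2018) treat a single change under conditions on the spectral density. Kley et al. (2024) allow an irregular signal, but need a finite long-run variance. Gassiat and Rousseau (2016) allow frequent switching between unknown levels, with independent noise. Pötscher and Preinerstorfer (2018) do allow every stationary Gaussian covariance, but study the size of tests in a regression with a given design.

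Our main result, Theorem 1, removes the restrictions on the autocorrelation and on the changepoints together. For any bounded signal with at most $K$ levels, differences between its averages over macroscopic intervals can be estimated consistently. This holds uniformly over all Gaussian noise with stationary increments and bounded variance. The corresponding differences for the noise need not tend to zero, so averaging the data cannot achieve this. The covariance of the noise cannot be estimated consistently either. We know of no earlier consistency result that leaves both the autocorrelation and the number of changes unrestricted.

The proof has three parts.

1. Along a suitable arithmetic progression of times, any such noise resembles white noise plus a slowly moving baseline. The local histogram of the data then determines this baseline up to finitely many possibilities.
2. A small fraction of local histograms will mislead us, and a single slip between possibilities could bias everything that follows. An inequality for conjugate functions shows that lasting slips produce contrasts that are too large to be Gaussian.
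3. The progression must be chosen from the data, and no part of the data is independent of the rest. We show that a search guided by the periodogram finds a good progression while overfitting by less than the first two steps can tolerate.

The closest results in spirit concern recovering a Gaussian field from its values modulo a constant. Garban and Sepúlveda (2020) and Aru and Junnila (2021) do this for log-correlated fields of known law in two or more dimensions.

Section 2 gives the model and the two inequalities on which our results rest. Section 3 constructs the estimator. Section 4 states its properties, together with a sharp detection threshold that quantifies the cost of arbitrary autocorrelation. Section 5 discusses limitations, and the proofs are in the Supplementary Material.

## 2 Modelling and Detecting Abrupt Changes

### 2.1 Model

We observe
$$y_t=\mu_t+\zeta_t,\qquad t=1,\dots,n,$$
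where $\mu$ is deterministic. A random signal that is independent of the noise, such as a hidden Markov chain, is covered by conditioning.

Write $\zeta\in\mathcal N(\sigma)$ if $(\zeta_t)_{t\in\mathbb Z}$ is a mean-zero Gaussian process with stationary increments and $\operatorname{Var}(\zeta_t)\le\sigma^2$ for $1\le t\le n$. Its law may depend on $n$ in any way. The class contains every centred stationary Gaussian process with variance at most $\sigma^2$, including long-memory, seasonal and non-ergodic ones. For a suitable fixed $\sigma$, it also contains the in-fill random walk plus AR(1) model of Romano et al. (2022).

Let $\mathcal M_K$ be the set of sequences in $[-1,1]^n$ that take at most $K$ distinct values. These values are unknown, need not be separated, and may occur in any order. Let $m(\mu)$ be the number of $t$ with $\mu_t\ne\mu_{t+1}$. For estimation we choose units in which the known bounds on $|\mu_t|$ and $\sigma$ are both at most 1.

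### 2.2 A Contrast that Is Stable under Autocorrelation

For $v\in\mathbb R^n$ and $1\le t<n$, let $h$ be the largest power of two not exceeding $\min(t,n-t)$, and define
$$T_t(v)=\sum_{k=1}^{h-1}\Big(\frac1k-\frac1h\Big)(v_{t+k}-v_{t-k}).$$
We use the same definition for sequences of other lengths. Each $h$ is used for $O(h)$ values of $t$, so the fast Fourier transform gives all the contrasts in $O(n\log n)$ operations.

This is a tapered Hilbert transform. The use of such transforms to locate jumps of a function goes back to Lukács (1920); see also Gelb and Tadmor (1999).

**Proposition 1.** *If $\zeta\in\mathcal N(\sigma)$, then $\operatorname{Var}\{T_t(\zeta)\}\le\pi^2\sigma^2$ for every $t$.*

An isolated change of size $\delta$ contributes about $\delta\log h$ to the contrast. When changes are crowded together their contributions can cancel. The next result limits this cancellation, whatever their arrangement.

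For a band $G=(a,a+\delta)$, call $t$ a *transit* if the closed interval with end points $v_t$ and $v_{t+1}$ meets $G$. Let $\mathcal T_G(v)$ be the set of transits, and put
$$n_G(v)=\min\big(\#\{t:v_t\le a\},\ \#\{t:v_t\ge a+\delta\}\big),\qquad \operatorname{osc}(v)=\max_tv_t-\min_tv_t .$$

**Proposition 2.** *There is an absolute constant $C_0$ such that, for every sequence $v$ and every band $G$ of width $\delta$,*
$$n_G(v)\le e^{C_0\operatorname{osc}(v)/\delta}\sum_{t\in\mathcal T_G(v)}e^{|T_t(v)|/\delta}.$$

Thus a bounded sequence that spends substantial time on both sides of a band, with few transits, must have large contrasts. The idea comes from the theorem of Stein and Weiss (1959) that the distribution of the conjugate of an indicator function depends only on the measure of the set. Our proof uses a subharmonic comparison function, in the manner of Pichorides (1972).

## 3 An Estimator of the Signal

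Fix $K$ and a tolerance $\epsilon$ with $1/\epsilon$ a positive integer. Put
$$\delta=\frac{\epsilon}{5(K^2+1)},\qquad b_j=\frac{\kappa^2}{4320\,j\log j},\qquad x_j=j^{30j}.$$
The constant $\kappa>0$ and the integers $j_0\le j_1$, $\ell$ and $N$ used below depend only on $K$ and $\epsilon$. They are specified in Appendix B. We assume that $n\ge4\ell N$.

### 3.1 Checking a Candidate Signal

Take a candidate $\nu\in\mathcal M_K$ and a step $q\in\{1,\dots,N\}$. Let $n_q=\lfloor n/q\rfloor-\ell+1$. For $1\le t\le qn_q$, *block $t$* consists of the times $t+qp$ with $0\le p<\ell$. Let $a_t$ be the average of the residuals $y-\nu$ over this block.

Writing $\varphi$ for the standard normal density, we call the block *clean* if, for some $s\in[0,2]$,
$$\int\Big|\frac1\ell\sum_{p=0}^{\ell-1}\Big\{e^{\mathrm i\xi(y_{t+qp}-a_t)}-e^{\mathrm i\xi\nu_{t+qp}-\xi^2s^2/2}\Big\}\Big|\,\varphi(\xi)\,d\xi\le\kappa. \tag{1}$$
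This asks that the histogram of the data resemble that of the candidate, shifted by $a_t$ and blurred by Gaussian noise.

For $r=1,\dots,q$, let $a^r=(a_r,a_{r+q},\dots)$, a sequence of length $n_q$. We say that *$q$ certifies $\nu$ at stage $j$* if
$$\#\{\text{blocks that are not clean}\}\le \frac{n}{x_j^{2}}\qquad\text{and}\qquad\sum_{r=1}^q\sum_{k=1}^{n_q-1}e^{4|T_k(a^r)|/\delta}\le nx_j. \tag{2}$$

**Proposition 3.** *Suppose that one step $q$ certifies both $\nu,\nu'\in\mathcal M_K$ at the same stage $j\ge j_0$. Put $d=\nu'-\nu$. Then there is a number $c$ such that, for an absolute constant $C_1$,*
$$\max_{k\le n}\Big|\sum_{t\le k}(d_t-c)\Big|\le3\epsilon n+C_1\ell N,\qquad \sum_{t\le n}|d_t-c|\le3\epsilon n+C_1\ell N\{1+m(d)\}.$$

### 3.2 Choosing the Step

For a non-negative function $g$ on the circle $\mathbb R/2\pi\mathbb Z$, define
$$\lambda_g(q)=\sup\Big\{\int\Big|\sum_{p=1}^{2\ell}w_pe^{\mathrm iqp\omega}\Big|^2g(\omega)\,d\omega\ :\ w\in\mathbb R^{2\ell},\ \sum_pw_p=0,\ \sum_pw_p^2\le\frac1\ell\Big\}.$$
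A small value means that, for noise with spectrum $g$, no single pattern accounts for much of the variation within a block. No step is suitable for every spectrum, so we search for one using the periodogram
$$I(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^ny_te^{-\mathrm it\omega}\Big|^2 .$$

A *history* at stage $j$ is a list of frequencies $(\omega_{j_0},\dots,\omega_{j-1})$. It determines sets of frequencies $S_j$ and $\Theta_j$, and a set of steps $Q_j$, as follows. Let $D(\theta)=(2\ell)^{-1}\sum_{p=1}^{2\ell}e^{\mathrm ip\theta}$. Start with $S_{j_0}=\emptyset$, and put
$$\begin{aligned}
Q_j&=\{1\le q\le N:\ |e^{\mathrm iq\omega}-1|\le\ell^{-2}\text{ for all }\omega\in S_j\},\\
\Theta_j&=\Big\{\theta:\ \frac1{|Q_j|}\sum_{q\in Q_j}|D(q\theta)|^2>\frac1\ell\Big\},\\
S_{j+1}&=S_j\cup(\omega_j+\Theta_j+\Theta_j).
\end{aligned}$$
Frequencies in $S_j$ are almost constant on a block with step in $Q_j$, so they become part of the baseline. The set $\Theta_j$ contains the frequency differences that such blocks do not resolve well. Our choice of $N$ ensures that $Q_j$ is never empty.

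Weighting histories by the periodogram gives a finite measure on steps,
$$\Pi_j(A)=\int\frac{|A\cap Q_j|}{|Q_j|}\prod_{i=j_0}^{j-1}I(\omega_i)\,d\omega_i .$$
The single, empty, history at stage $j_0$ has weight 1.

Call a non-negative trigonometric polynomial $f$ of degree less than $n$ *visible* if
$$\int f\le1\qquad\text{and}\qquad\int_{\{I<j^{-8}f\}}f\le j^{-2}\quad\text{for }j_0\le j\le j_1 .$$

**Proposition 4.** *If $f$ and $f'$ are visible, then for some $j\in[j_0,j_1]$,*
$$\Pi_j\{q:\lambda_{f+f'}(q)\le3b_j\}\ge\tfrac12\,j^{-11j}.$$

The proof is an energy-increment argument of the kind used with Bohr sets by Bourgain (1999) and Green (2005). Here we also need the explicit lower bound on the weight of the successful steps.

### 3.3 The Estimator

Call $\nu\in\mathcal M_K$ *plausible* if there is a visible $f$ such that, for every $j\in[j_0,j_1]$,
$$\Pi_j\{q:\ \lambda_f(q)\le3b_j,\ q\text{ does not certify }\nu\text{ at stage }j\}<\tfrac14\,j^{-11j}. \tag{3}$$
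Our estimator $\hat\mu$ is a plausible candidate with the fewest changepoints, or zero if there is none. The conditions are Borel in the finite-dimensional variable $(y,\nu,f)$, so the Jankov–von Neumann theorem provides a universally measurable choice.

Selecting the simplest signal whose residuals pass a set of checks follows Davies and Kovac (2001) and Frick et al. (2014).

## 4 Theoretical Properties

**Theorem 1.** *For every $K$ and $\epsilon$ as above there is a finite $C=C(K,\epsilon)$ with the following property. Let $n\ge C$, $\mu\in\mathcal M_K$ and $\zeta\in\mathcal N(1)$. Then, with probability at least $1-\epsilon$, we have $m(\hat\mu)\le m(\mu)$ and there is a number $c$ for which*
$$\max_{k\le n}\frac1n\Big|\sum_{t\le k}(\hat\mu_t-\mu_t-c)\Big|\le4\epsilon \tag{4}$$
*and*
$$\frac1n\sum_{t\le n}|\hat\mu_t-\mu_t-c|\le4\epsilon+C\,\frac{m(\mu)}n. \tag{5}$$

The constant $c$ cancels from the cusum curve $k\mapsto n^{-1}\sum_{t\le k}(\mu_t-\bar\mu)$. If we let $\epsilon$ decrease slowly with $n$, then (4) gives a uniformly consistent estimator of this curve, even when $m(\mu)=n-1$. Likewise, for any given sequence $m_n=o(n)$, (5) gives uniform consistency for the signal itself, up to a constant, over $m(\mu)\le m_n$.

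None of the structural assumptions can simply be omitted. Let $Z$ and $Z'$ be independent standard normal variables.

- **Finitely many levels.** Under the noise $Z\cos(2\pi t/n)+Z'\sin(2\pi t/n)$, the signal $\cos(2\pi t/n)$ cannot be consistently distinguished from zero.
- **Gaussian noise.** A square wave with period $2n$ and uniform random phase is stationary and bounded. It is also a two-level signal.
- **Stationary increments.** The Gaussian noise $Z\,1\{t>n/2\}$ conceals a change at $n/2$.

The noise $\zeta_t\equiv Z$ shows that the constant $c$ is needed. The last term of (5) is needed even for white noise, as a signal of independent random signs shows.

The proof of Theorem 1 balances two quantities. Using the periodogram to choose $j$ frequencies inflates error probabilities by a factor $\exp\{O(j\log j)\}$, in the spirit of the bounds on selection bias of Russo and Zou (2016). A step with $\lambda_f(q)\le3b_j$ fails with probability exponentially small in $1/b_j$. We therefore need $b_j$ to be a small multiple of $1/(j\log j)$. Each unsuccessful stage moves variance $b_j$ into the baseline, and the search ends because $\sum_j1/(j\log j)$ diverges.

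We now quantify the cost of arbitrary autocorrelation, for the problem of testing whether $\mu$ is constant. From here $\delta$ denotes the size of a change. Fix $b\ge1$. Let $\mathcal S(m,\delta)$ be the set of $\mu\in\mathbb R^n$ such that $\operatorname{osc}(\mu)\le b\max(\sigma,\delta)$ and, for some band $G$ of width $\delta$,
$$n_G(\mu)\ge n/4,\qquad|\mathcal T_G(\mu)|\le m.$$
This includes every signal with at most $m$ changes between two levels $\delta$ apart, each occupied at least a quarter of the time. It also allows the mean to fluctuate on either side of the band.

Our test counts exceedances, as in higher criticism (Donoho and Jin, 2004). For $\alpha\in(0,1)$, it rejects if, for some integer $j\ge1$,
$$\#\{t:|T_t(y)|>j\pi\sigma\}\ \ge\ \alpha^{-1}n\,e^{-(j-1)^2/2}. \tag{6}$$
It uses $\sigma$, but not $m$, $\delta$ or $b$.

**Theorem 2.** *For every $n$, the test (6) has level at most $\alpha$ over constant means and $\zeta\in\mathcal N(\sigma)$. Consider a sequence of problems with $n/m\to\infty$, and put*
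$$\Gamma=\sqrt{2\log(n/m)}-2\pi\sigma/\delta .$$

*(i) If $\Gamma\to\infty$, the power of the test tends to 1, uniformly over $\mu\in\mathcal S(m,\delta)$ and $\zeta\in\mathcal N(\sigma)$.*

*(ii) If $\Gamma\to-\infty$, there are a stationary $\zeta\in\mathcal N(\sigma)$ and an independent random two-level signal $\mu\in\mathcal S(m,\delta)$ such that the total variation distance between the laws of $\mu+\zeta$ and $\zeta$ tends to 0.*

To first order in the exponent, the critical average segment length is $\exp(2\pi^2\sigma^2/\delta^2)$. This does not involve $n$, and the signal need not have any change flanked by two long segments. The noise in (ii) has a spectrum close to $1/f$ on the odd harmonics of a square wave. The lower bound holds even if its covariance is known.

## 5 Discussion

For bounded signals with finitely many levels, no Gaussian autocorrelation in our class can conceal the large-scale behaviour of the mean as $n$ grows. This remains true however frequent the changes are.

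Theorem 1 is a statement about what is possible. Its estimator involves an exhaustive search, and the constant produced by our proof is enormous. Finding the optimal rate, and an efficient algorithm, are open problems. The theorem also does not recover each individual changepoint, which is impossible without further conditions. Where the assumptions of Romano et al. (2022) hold, their conclusions about changepoint locations are much stronger.

Theorem 2 shows why modelling the noise remains worthwhile: without a model, the segment length required is exponential in $\sigma^2/\delta^2$. It would be useful to know which intermediate assumptions make it polynomial, and whether Theorem 1 extends to linear processes with non-Gaussian innovations.

---

# SUPPLEMENTARY MATERIAL

We use the following standard facts. See Montgomery (1978) for the first two and Boucheron et al. (2013) for the third.

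- **Hilbert's inequality.** For real vectors $u,v$, we have $|\sum_{j\ne k}u_jv_k/(j-k)|\le\pi\|u\|\|v\|$.
- **Large sieve.** If the points $\theta_r$ are $2\pi/N$-separated on the circle, then $\sum_r|\sum_{q=1}^Nc_qe^{\mathrm iq\theta_r}|^2\le2N\sum_q|c_q|^2$.
- **Gaussian concentration.** A real $L$-Lipschitz function $F$ of a standard Gaussian vector has $\operatorname{Var}F\le L^2$ and $\Pr(F>\mathrm EF+z)\le e^{-z^2/(2L^2)}$.
- **Gaussian moments.** A real Gaussian variable $Y$, with any mean, has $\|Y\|_p^2\le p\,\mathrm EY^2$ for $p\ge2$.

## A Proofs for Section 2

**Proof of Proposition 1.** The transfer function of $T_t$ has modulus $2|W(\omega)|$, where $W(\omega)=\sum_{k<h}(1/k-1/h)\sin k\omega$. For $1\le j\le h$, let $s_j$ and $c_j$ be the sine and cosine of $\{j-(h+1)/2\}\omega$. Symmetrising gives
$$\sum_{j\ne k}\frac{s_jc_k}{j-k}=\frac12\sum_{j\ne k}\frac{\sin\{(j-k)\omega\}}{j-k}=hW(\omega).$$
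The number $A=h^{-1}\sum_je^{\mathrm i(2j-h-1)\omega}$ is real, with $\|c\|^2=h(1+A)/2$ and $\|s\|^2=h(1-A)/2$. By Hilbert's inequality,
$$4W(\omega)^2\le\pi^2(1-A^2)=\frac{\pi^2}{2h^2}\sum_{j,k\le h}|e^{2\mathrm ij\omega}-e^{2\mathrm ik\omega}|^2 .$$
Divide by $|1-e^{\mathrm i\omega}|^2$, extend by continuity to $\omega=0$, and integrate against the spectral measure of the increments of $\zeta$. As $2h\le n$,
$$\operatorname{Var}\{T_t(\zeta)\}\le\frac{\pi^2}{2h^2}\sum_{j,k\le h}\mathrm E(\zeta_{2j}-\zeta_{2k})^2\le\frac{\pi^2}h\sum_{j\le h}\mathrm E\zeta_{2j}^2\le\pi^2\sigma^2.\qquad\square$$

**Proof of Proposition 2.** Shift and scale so that $G=(-\pi/2,\pi/2)$, and put $B=\operatorname{osc}(v)$. We may assume $n_G(v)>0$. Then $B\ge\pi$ and $|v_t|\le B$.

Let $u$ interpolate linearly between the values $u(t-\frac12)=v_t$, and be constant on $[0,\frac12]$ and $[n-\frac12,n]$. Extend it to an even function with period $2n$. Its conjugate function is
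$$\tilde u(x)=-\frac1{2n}\int_0^n\{u(x+s)-u(x-s)\}\cot\frac{\pi s}{2n}\,ds .$$

*Step 1: comparison with the contrast.* We claim that
$$\tilde u(x)=-T_t(v)/\pi+O(B)\qquad\text{for }|x-t|\le\tfrac12,\ 1\le t<n, \tag{7}$$
with an absolute implied constant. On $(0,n]$ we have $(2n)^{-1}\cot(\pi s/2n)=1/(\pi s)+O(1/n)$. So it is enough to consider $\int_0^n\{u(x+s)-u(x-s)\}s^{-1}ds$, which we split into three ranges.

- The range $s\le1$ contributes $O(B)$, since $u$ is $B$-Lipschitz.
- For $1\le s\le h$, write $u$ as a sum of hat functions of unit area. The coefficient of $v_{t\pm k}$ is $\pm1/k+O(k^{-2})$, apart from boundedly many end terms with coefficients $O(1)$. The terms $1/h$ in $T_t$ contribute $O(B)$ in total. So this range gives $T_t(v)+O(B)$.
- For $s>h$, first suppose $t\le n/2$, so that $x\le3h$. As $u$ is even, the numerator is the derivative in $s$ of $\int_{s-x}^{s+x}u$, which is bounded by $2xB$. Integration by parts gives $O(xB/h)=O(B)$. If $t>n/2$, use the symmetry of $u$ about $n$ in the same way.

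This proves (7).

*Step 2: a subharmonic function.* Define
$$\Phi(a+\mathrm ib)=\begin{cases}0,&a\ge\pi/2,\\ \cos a\cosh b+2a/\pi-1,&|a|<\pi/2,\\ -2,&a\le-\pi/2.\end{cases}$$
This function is continuous, and harmonic off the lines $a=\pm\pi/2$. Across these lines $\partial\Phi/\partial a$ jumps upwards, by $\cosh b\mp2/\pi>0$. Hence $\Phi$ is subharmonic. Concavity of the cosine shows that $\Phi(a)\ge0$ for real $a\ge0$.

Since $u$ is Lipschitz, $u+\mathrm i\tilde u$ is the boundary function of a function that is analytic in the disc and continuous on its closure. Its value at the centre is the mean $\bar u$. Changing the sign of $v$ if necessary, assume $\bar u\ge0$. As $u$ is even and $\tilde u$ is odd, the sub-mean-value inequality gives
$$0\le\int_0^n\Phi(u+\mathrm i\tilde u)\le\int_{\{|u|<\pi/2\}}\cosh\tilde u\ -\ 2\,\big|\{u\le-\pi/2\}\big|,$$
where both sets are taken within $[0,n]$.

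The first set lies in the union of the intervals $[t-\frac12,t+\frac12]$ over transits $t$. If $v_t\le-\pi/2$, then $u\le-\pi/2$ on the part of $[t-1,t]$ outside this union. So the second set has measure at least $n_G(v)-|\mathcal T_G(v)|$. By (7),
$$n_G(v)\le|\mathcal T_G(v)|+e^{O(B)}\sum_{t\in\mathcal T_G(v)}e^{|T_t(v)|/\pi}.$$
Since $B\ge\pi$, the first term can be absorbed into the second. $\square$

## B Choice of the Constants

**Lemma 1.** *For every $\delta>0$ there is a $\kappa>0$ with the following property. Let $\rho,\rho'$ be probability measures on $[-1,1]$, with characteristic functions $\hat\rho,\hat\rho'$. Let $s,s'\in[0,2]$ and $|v|\le2$. If*
$$\int\big|e^{\mathrm i\xi v-\xi^2s^2/2}\hat\rho(\xi)-e^{-\xi^2s'^2/2}\hat\rho'(\xi)\big|\varphi(\xi)\,d\xi\le2\kappa,$$
*then $v$ is within $\delta$ of the set $\operatorname{supp}\rho'-\operatorname{supp}\rho$.*

**Proof.** Otherwise there is a sequence of counterexamples for which the integral tends to zero. Pass to a subsequence along which $(\rho_k,\rho_k',s_k,s_k',v_k)\to(\rho,\rho',s,s',v)$, with the measures converging weakly. By dominated convergence and continuity, the limiting integrand vanishes identically.

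If $s\ne s'$, cancelling the Gaussian factor of smaller variance shows that one of $\rho,\rho'$ has unbounded support, which is false. So $s=s'$, and $\rho'$ is the translate of $\rho$ by $v$.

Take $x\in\operatorname{supp}\rho$. Weak convergence gives $x_k\in\operatorname{supp}\rho_k$ and $x_k'\in\operatorname{supp}\rho_k'$ with $x_k\to x$ and $x_k'\to x+v$. Then $v_k-(x_k'-x_k)\to0$, a contradiction. $\square$

**Lemma 2.** *Given $\ell$, $j_0$ and $j_1$, for all sufficiently large $N$ the sets $Q_j$, $j_0\le j\le j_1$, are non-empty for every history.*

**Proof.** We show by induction that, for large $N$, the set $S_j$ lies within $4\pi/N$ of a set of at most $M_j$ points, and $|Q_j|\ge c_jN$. Here $M_j$ and $c_j>0$ do not depend on $N$ or on the history. The first claim is trivial for $j=j_0$.

Suppose the first claim holds at stage $j$, with points $\theta_r$. Divide the circle into $J=\lceil4\pi\ell^2\rceil$ equal arcs. Classify the positive integers $q\le N/(8\pi\ell^2)$ according to the arcs that contain the points $q\theta_r$. Some class has at least $\lfloor N/(8\pi\ell^2)\rfloor J^{-M_j}$ members. If $q$ is a positive difference of two of them and $\omega\in S_j$, then
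$$|e^{\mathrm iq\omega}-1|\le2\pi/J+4\pi q/N\le\ell^{-2}.$$
This gives the second claim.

Now let $\chi(\theta)=|Q_j|^{-1}\sum_{q\in Q_j}e^{\mathrm iq\theta}$. Expanding the square shows that the average of $|D(q\theta)|^2$ over $Q_j$ is at most $1/(2\ell)+\max_{1\le p<2\ell}|\chi(p\theta)|$. So each $\theta\in\Theta_j$ has $|\chi(p\theta)|>1/(2\ell)$ for some $1\le p<2\ell$.

By the large sieve, a maximal $2\pi/N$-separated subset of $\{|\chi|>1/(2\ell)\}$ has at most $8\ell^2/c_j$ points. Taking their preimages under multiplication by each $p$, we find that $\Theta_j$ lies within $2\pi/N$ of at most $16\ell^4/c_j$ points. The first claim follows at stage $j+1$. $\square$

Take $\kappa$ from Lemma 1, and put $M_0=2e^{8\pi^2/\delta^2}$. Choose the remaining constants in this order.

1. Choose $j_0\ge2$ so that $b_j\ge4j^{-2}$ for all $j\ge j_0$, and
$$e^{4C_0/\delta}\sqrt{2/x_{j_0}}\le\frac{\epsilon^2}{16},\qquad\sum_{j\ge j_0}\Big\{\frac2{j^2}+4\sqrt{1+M_0}\,\Big(\frac8{j^3}\Big)^j\Big\}\le\epsilon. \tag{8}$$
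2. Choose $j_1$ so that $\sum_{j=j_0}^{j_1}b_j>2$.
3. Choose $\ell\ge4/\delta$ so that $2\sqrt{8/\ell}+16/\ell^2\le b_{j_1}$.
4. Choose $N$ as in Lemma 2.

## C Proof of Proposition 3

Let $a_t$ and $a_t'$ be the block averages of the residuals for the two candidates. Then $v_t=a_t-a_t'$ is the average of $d$ over block $t$. Hence $|v_t|\le2$ and $|v_{t+q}-v_t|\le4/\ell\le\delta$. Write $v^r=a^r-a'^r$.

Let $E$ be the set of all differences between a level of $\nu'$ and a level of $\nu$, so that $|E|\le K^2$. Suppose block $t$ is clean for both candidates. Multiply the expressions inside the modulus in (1) by $e^{\mathrm i\xi a_t}$ and $e^{\mathrm i\xi a_t'}$ respectively, and subtract. The terms involving $y$ cancel. Lemma 1, applied to the empirical laws of $\nu$ and $\nu'$ on the block, shows that $v_t$ is within $\delta$ of $E$.

Divide $[-2,2]$ into $4/\epsilon$ cells of length $\epsilon$. Each cell contains an open interval of length $5\delta$ that misses $E$. Take its middle fifth as a band $G$. Every point of $G$ is more than $2\delta$ from $E$. So a transit of $v^r$ can only start from a block that is not clean for at least one candidate.

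By (2), there are at most $2n/x_j^2$ such blocks. Proposition 2, Hölder's inequality with exponents $2,4,4$, and (8) give
$$\sum_{r=1}^qn_G(v^r)\le e^{4C_0/\delta}\Big(\frac{2n}{x_j^2}\Big)^{1/2}(nx_j)^{1/4}(nx_j)^{1/4}\le\frac{\epsilon^2n}{16}.$$

Let $c_r$ be a median of $v^r$, and extend $(c_r)$ to a sequence with period $q$. Any entries of $v^r$ exceeding $c_r+2\epsilon$ lie above the band $G$ of the first complete cell above $c_r$. At least half of the entries lie below that band. So at most $n_G(v^r)$ entries exceed $c_r+2\epsilon$. The same argument applies to entries below $c_r-2\epsilon$.

Summing over $r$ and over the $4/\epsilon$ bands, at most $\epsilon n/4$ blocks have $|v_t-c_t|>2\epsilon$. Since $|v_t-c_t|\le4$,
$$\sum_{t\le qn_q}|v_t-c_t|\le3\epsilon n. \tag{9}$$

Put $c=q^{-1}\sum_{r\le q}c_r$. Partial sums of $v_t$ and of $d_t$ differ by $O(q\ell)$. Partial sums of $c_t-c$ are $O(q)$. Also $n-qn_q\le q\ell$. So (9) gives the first bound.

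For the second, suppose that $t+q-1\le qn_q$ and that $d$ is constant on $\{t,\dots,t+q\ell-1\}$. Then $d_t=v_t=\dots=v_{t+q-1}$, and so
$$|d_t-c|\le\frac1q\sum_{r=0}^{q-1}|v_{t+r}-c_{t+r}|.$$
By (9), these times contribute at most $3\epsilon n$. There are $O(q\ell\{1+m(d)\})$ other times, and each contributes at most 4. $\square$

## D Proof of Proposition 4

Put $g=f+f'$, and write $g(A)=\int_Ag$. The total mass is at most 2. Each $\Theta_j$ is open and symmetric, and is determined by $Q_j\subseteq\{1,\dots,N\}$. It therefore has only finitely many possible values, and the sets of histories below are Borel.

Call a history at stage $j$ *final* if
$$g\{(\omega+\Theta_j)\setminus S_j\}\le b_j\quad\text{for every }\omega. \tag{10}$$
Let $e_j$ be the weight of the final histories under the measure $\prod_iI(\omega_i)\,d\omega_i$.

*Step 1: some stage has $e_j\ge j^{-11j}$.* If a history is not final, then some set $W=(\omega+\Theta_j)\setminus S_j$ has $g(W)>b_j\ge4j^{-2}$. One of $f,f'$ gives $W$ mass at least $2j^{-2}$. As this function is visible,
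$$\int_WI\ge j^{-8}(2j^{-2}-j^{-2})=j^{-10}.$$
For any $\omega_j\in W$ we have $W\subseteq\omega_j+\Theta_j+\Theta_j$, and hence $g(S_{j+1})\ge g(S_j)+b_j$.

Let $h_j$ be the weight of the histories at stage $j$ for which $g(S_j)\ge\sum_{i=j_0}^{j-1}b_i$. Then $h_{j_0}=1$, and Fubini's theorem gives
$$h_{j+1}\ge j^{-10}(h_j-e_j).$$
If $e_j<j^{-11j}$ for all $j\le j_1$, induction gives $h_j\ge2j^{-11j}$ for all $j\le j_1+1$. But $h_{j_1+1}=0$, because $\sum_{j=j_0}^{j_1}b_j>2$. This is a contradiction.

*Step 2: for a final history, at least half of the steps in $Q_j$ have $\lambda_g(q)\le3b_j$.* Let $w$ be as in the definition of $\lambda_g$, so that $\sum_p|w_p|\le\sqrt2$. For $q\in Q_j$ and $\omega\in S_j$,
$$\Big|\sum_pw_pe^{\mathrm iqp\omega}\Big|=\Big|\sum_pw_p(e^{\mathrm iqp\omega}-1)\Big|\le\frac{2\sqrt2}{\ell}.$$
So $S_j$ contributes at most $16/\ell^2$ to $\lambda_g(q)$.

Let $\mathcal H$ be $L^2(g\,d\omega)$ on the complement of $S_j$, and let $A:\mathbb C^{2\ell}\to\mathcal H$ map $w$ to $\sum_pw_pe^{\mathrm iqp\omega}$. Then $AA^*=2\ell\,\mathcal D_q$, where $\mathcal D_q$ is the integral operator on $\mathcal H$ with kernel $D\{q(\omega-\omega')\}$. So the complement of $S_j$ contributes at most $\|A\|^2/\ell=2\|\mathcal D_q\|$.

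Split the kernel according to whether $\omega-\omega'\in\Theta_j$.

- The part with $\omega-\omega'\in\Theta_j$ has operator norm at most $b_j$, by $|D|\le1$, (10) and Schur's test.
- For the other part, the squared Hilbert–Schmidt norm has average at most $4/\ell$ over $q\in Q_j$, by the definition of $\Theta_j$. So its norm is at most $\sqrt{8/\ell}$ for at least half of these $q$.

For those $q$,
$$\lambda_g(q)\le2b_j+2\sqrt{8/\ell}+16/\ell^2\le3b_j .$$
Together, Steps 1 and 2 prove the proposition. $\square$

## E Proof of Theorem 1

Let $f$ be the expected periodogram of the noise,
$$f(\omega)=\frac1{2\pi n}\,\mathrm E\Big|\sum_{t=1}^n\zeta_te^{-\mathrm it\omega}\Big|^2 .$$
It is a non-negative trigonometric polynomial of degree less than $n$, with $\int f\le1$. We first bound the failure probability for a step that does not depend on the data.

**Lemma 3.** *Fix $q\le N$ and $j\ge j_0$ with $\lambda_f(q)\le3b_j$. The probability that $q$ does not certify $\mu$ at stage $j$ is at most $(1+M_0)/x_j$.*

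**Proof.** Put $\lambda=6b_j$, and let $w\in\mathbb R^{2\ell}$ sum to zero. By stationarity of the increments, $V=\operatorname{Var}(\sum_pw_p\zeta_{t+qp})$ does not depend on $t$. For at least $n/2$ values of $t$, all the indices lie in $\{1,\dots,n\}$. Parseval's identity therefore gives $\int|\sum_pw_pe^{\mathrm iqp\omega}|^2f\ge V/2$. Hence
$$\operatorname{Var}\Big(\sum_pw_p\zeta_{t+qp}\Big)\le\lambda\ell\,\|w\|^2. \tag{11}$$

Fix a block $t$. For the candidate $\mu$, the number $a_t$ is the block average of $\zeta$. Put $u_p=\zeta_{t+qp}-a_t$ and $s_p^2=\operatorname{Var}(u_p)$, for $0\le p<\ell$. Note that $s_0\le2$.

Now $u_0$ has the same law as $\zeta_{t+qp}-a_{t+qp}$, where the block average is defined using the process on $\mathbb Z$. By (11), $\operatorname{Var}(a_{t+qp}-a_t)\le2\lambda$. Thus $|s_p-s_0|\le\sqrt{2\lambda}$.

Also by (11), the covariance matrix of $u$ has norm at most $\lambda\ell$. So we can write $u=AZ$, with $Z$ standard Gaussian and $\|A\|\le\sqrt{\lambda\ell}$. With $s=s_0$, the expression inside the modulus in (1) is
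$$X(\xi)=\frac1\ell\sum_pe^{\mathrm i\xi\mu_{t+qp}}\big(e^{\mathrm i\xi u_p}-e^{-\xi^2s_0^2/2}\big).$$
This is a $|\xi|\sqrt\lambda$-Lipschitz function of $Z$. Bounding the variances of its real and imaginary parts gives $\mathrm E|X-\mathrm EX|\le|\xi|\sqrt{2\lambda}$. Since $s\mapsto e^{-\xi^2s^2/2}$ is $|\xi|$-Lipschitz, we also have $|\mathrm EX|\le|\xi|\sqrt{2\lambda}$.

It follows that $\int|X|\varphi$ is a $\sqrt\lambda$-Lipschitz function of $Z$ with mean at most $3\sqrt\lambda\le\kappa/2$. By Gaussian concentration, the block fails to be clean with probability at most
$$e^{-\kappa^2/(8\lambda)}=j^{-90j}=x_j^{-3}.$$
By Markov's inequality, the first condition in (2) fails with probability at most $1/x_j$.

Each sequence $a^r$ belongs to $\mathcal N(1)$. Proposition 1 gives $\mathrm Ee^{4|T_k(a^r)|/\delta}\le M_0$. So the second condition fails with probability at most $M_0/x_j$. $\square$

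*The function $f$ is visible with high probability.* Fix $\omega$ with $f(\omega)>0$. We have $I(\omega)=Y_1^2+Y_2^2$, where $Y_1,Y_2$ are Gaussian and their variances sum to $f(\omega)$. One of them has variance at least $f(\omega)/2$. Bounding its density gives
$$\Pr\{I(\omega)<j^{-8}f(\omega)\}\le2j^{-4}.$$
By Fubini's theorem and Markov's inequality, the visibility condition at stage $j$ fails with probability at most $2j^{-2}$.

*The true signal satisfies (3) with high probability.* The Gaussian moment bound gives $\|I(\omega)\|_{2j}\le4j\,\mathrm EI(\omega)$. By Hölder's inequality,
$$\Big\|\prod_{i=j_0}^{j-1}I(\omega_i)\Big\|_2\le\prod_{i=j_0}^{j-1}4j\,\mathrm EI(\omega_i).$$
Moreover, $\int\mathrm EI=n^{-1}\sum_t\mathrm Ey_t^2\le2$.

For a fixed history, neither $Q_j$ nor the set $\{q:\lambda_f(q)\le3b_j\}$ is random. Apply the Cauchy–Schwarz inequality and Lemma 3 for each history and each step, and then integrate over histories. For the pair $(\mu,f)$, the left side of (3) has expectation at most
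$$(8j)^j\sqrt{(1+M_0)/x_j}=\sqrt{1+M_0}\;8^jj^{-14j}.$$
So (3) fails at stage $j$ with probability at most $4\sqrt{1+M_0}\,(8/j^3)^j$.

*Conclusion.* By (8), $\mu$ is plausible with probability at least $1-\epsilon$. On this event $\hat\mu$ is plausible, with some visible $f'$, and $m(\hat\mu)\le m(\mu)$.

Proposition 4 is deterministic, so it applies although $f'$ depends on the data. It gives a stage $j$ at which the steps with $\lambda_{f+f'}(q)\le3b_j$ have weight at least $\frac12j^{-11j}$. These steps satisfy both $\lambda_f(q)\le3b_j$ and $\lambda_{f'}(q)\le3b_j$. By (3), those among them that fail to certify $\mu$ or $\hat\mu$ have total weight less than $\frac12j^{-11j}$.

Some step therefore certifies both signals at stage $j$. Apply Proposition 3, noting that $m(\hat\mu-\mu)\le2m(\mu)$. This gives (4) and (5) with $C=\ell N\max(4,2C_1/\epsilon)$. $\square$

## F Proof of Theorem 2

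Put $\gamma=\pi\sigma/\delta$. The symbols in this appendix are unrelated to the tuning constants of Section 3.

**Level.** By Proposition 1,
$$\Pr\{|T_t(\zeta)|>z\pi\sigma\}\le e^{-z^2/2},\qquad z\ge0. \tag{12}$$
Under a constant mean, Markov's inequality bounds the rejection probability by $\alpha\sum_{j\ge1}e^{1/2-j}<\alpha$.

**Proof of (i).** Let $z_1\ge z_2\ge\cdots$ be the values of $|T_t(\mu)|/(\pi\sigma)$ at the transits. Put $\lambda_k=[2\log\{2n/(\alpha k)\}]^{1/2}$ and $\lambda=\lambda_m$. Then $\lambda\ge2\gamma+\Gamma$, and concavity of the square root gives $\lambda_k\le\lambda+\lambda^{-1}\log(m/k)$.

Suppose that $z_k\le\Gamma/2+\lambda_k$ for every $k$. Since $\gamma/\lambda\le1/2$, Proposition 2 gives
$$\frac n4\le e^{C_0b\max(1,\gamma)}e^{\gamma(\Gamma/2+\lambda)}\sum_{k\le m}\Big(\frac mk\Big)^{1/2}\le2m\,e^{C_0b\max(1,\gamma)+\gamma(\Gamma/2+\lambda)}.$$
Substituting $m=(2n/\alpha)e^{-\lambda^2/2}$, we obtain
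$$\frac\lambda2(\lambda-2\gamma)\le\frac{\gamma\Gamma}2+C_0b\max(1,\gamma)+\log\frac{16}\alpha .$$
For $\Gamma\ge2$ we have $\lambda/2\ge\max(1,\gamma)$. Dividing by $\lambda/2$ gives $\Gamma\le\Gamma/2+C_0b+\log(16/\alpha)$, which is false for large $\Gamma$.

Hence there is a $k$ with $z_k>\Gamma/2+\lambda_k$. Consider the transits corresponding to $z_1,\dots,z_k$. By (12) and Markov's inequality, with probability at least $1-2e^{-(\Gamma/2-2)^2/2}$, at least half of them have $|T_t(\zeta)|\le(\Gamma/2-2)\pi\sigma$.

At those times $|T_t(y)|>(\lambda_k+2)\pi\sigma$. For $j=\lceil\lambda_k+1\rceil$, the left side of (6) is then at least $k/2$ and the right side is at most $k/2$. So the test rejects. $\square$

**Proof of (ii).** The likelihood ratio below is a discrete Gaussian multiplicative chaos, and we control it by a truncation in the manner of Berestycki (2017).

*The signal.* Let $P$ be the smallest multiple of 4 with $P\ge2n/m$, and put $L=\log P$. Let $S$ be the square wave of period $P$ that equals $\delta/2$ on $\{1,\dots,P/2\}$ and $-\delta/2$ on the rest of the period. Then
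$$S_t=\sum_k\beta_k\sin\frac{2\pi k(t-\frac12)}P,\qquad\beta_k=\frac{2\delta}{P\sin(\pi k/P)},$$
where all sums over $k$ run through the odd positive integers below $P/2$.

Let $J$ consist of the $\lfloor P/8\rfloor$ integers nearest to $n/2$. Take $\mu_t=S_{t-\tau}$, with $\tau$ uniform on $J$. This signal has at most $m$ changes. By its antisymmetry about $\tau+\frac12$, each level is occupied at least $n/2-P/16-1\ge n/4$ times when $n$ is large. So $\mu\in\mathcal S(m,\delta)$.

*The noise.* Since $\Gamma\to-\infty$, there is a sequence $\rho\to\infty$ with $\rho\le L^{1/4}$ and $2\gamma^2\ge L+\rho\sqrt L$. Put
$$A=\frac{\rho\sqrt L}4,\qquad M=\sqrt L,\qquad M'=e^{2A},\qquad a_k=\frac2{k+M}+\frac2{k+M'} .$$
Eventually $M\le M'\le P$. With independent standard normal coefficients, define the stationary process
$$\zeta_t=\sum_k\beta_ka_k^{-1/2}\Big(Z_k\cos\frac{2\pi kt}P+Z_k'\sin\frac{2\pi kt}P\Big).$$
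We have $\beta_k^2=(4\delta^2/\pi^2)\{k^{-2}+O(P^{-2})\}$. Use $1/a_k\le(k+M)/2$ for $k\le M'$, and $1/a_k\le(k+M')/4$ otherwise. This gives
$$\operatorname{Var}(\zeta_t)\le\frac{\delta^2}{2\pi^2}\{L+2A+O(\sqrt L)\},$$
which is eventually at most $\delta^2\gamma^2/\pi^2=\sigma^2$.

*The likelihood ratio.* The data are a function of one full period, so we may assume that a full period is observed. The likelihood ratio of the mixture against the null is
$$\Lambda=\frac1{|J|}\sum_{t\in J}e^{X_t-V/2}.$$
Under the null, $X$ is a centred stationary Gaussian process with covariance $\Sigma(d)=\sum_ka_k\cos(2\pi kd/P)$, and $V=\Sigma(0)$. Under the alternative, given $\tau$, the variable $X_t$ acquires mean $\Sigma(t-\tau)$. So under the alternative we may represent the likelihood ratio as
$$\Lambda=\frac1{|J|}\sum_{d\in J-\tau}e^{X_d+\Sigma(d)-V/2}, \tag{13}$$
with $X$ centred and independent of $\tau$, and with $|d|\le P/8$ in every term.

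*Covariance bounds.* Put $V_R=\sum_{k\le R}a_k$ and $g(R)=\min(\frac12\log R,A)$. Comparison with an integral gives
$$V_R/2\le\log R-g(R)+O(1). \tag{14}$$
To each $d\ne0$, assign the power of two $R$ with $R\le P/|d|<2R$. Give $d=0$ the same $R$ as $d=1$. Each $R$ is assigned to $O(P/R)$ values of $d$.

Let $Y_R$ be the part of $X_0$ that comes from frequencies $k\le R$. It has variance $V_R$. For $d$ assigned to $R$,
$$\operatorname{Cov}(X_d,Y_R)\ge V_R-O(1),\qquad\Sigma(d)\le V_R+\frac{2R}{R+M}. \tag{15}$$
The first bound follows from $a_k\le4/k$ and $1-\cos z\le z^2/2$. The second follows by summation by parts over $k>R$: the $a_k$ decrease, and partial sums of the cosines are at most $1/|\sin(2\pi d/P)|\le R/2$. For $d=0$ there are no frequencies above $R$.

*Truncation.* Let $\mathcal E$ be the event that $Y_R\le g(R)/2$ for every power of two $R\in[\sqrt M,P]$. For $R\le M'$, (14) shows that each condition fails with probability $O(R^{-1/32})$. These probabilities sum to $o(1)$. The process $Y_R$ has independent increments and $V\le2L+O(1)$. So the conditions with $R>M'$ fail with total probability at most $e^{-A^2/(8V)}=o(1)$, by the exponential maximal inequality. Thus $\Pr(\mathcal E)\to1$.

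If $R<\sqrt M$, then (15) and $V_R\le4R/M$ give $\Sigma(d)\le6/\sqrt M$. These terms of (13) have total expectation at most $1+o(1)$.

If $R\ge\sqrt M$, use $1_{\mathcal E}\le e^{g(R)/2-Y_R}$. By (15) and (14),
$$\mathrm E\big(e^{X_d+\Sigma(d)-V/2}1_{\mathcal E}\big)\le\exp\Big\{\frac{g(R)}2+\Sigma(d)+\frac{V_R}2-\operatorname{Cov}(X_d,Y_R)\Big\}=O\big(Re^{-g(R)/2}\big).$$
Summing over $d$ and dividing by $|J|$, these terms contribute
$$O\Big(\sum_Re^{-g(R)/2}\Big)=O\big(M^{-1/8}+Le^{-A/2}\big)=o(1).$$

Under the alternative we therefore have $\mathrm E(\Lambda1_{\mathcal E})\le1+o(1)$. We also have $\mathrm E(1/\Lambda)\le1$, as $\Lambda$ is a likelihood ratio. Hence $\mathrm E\{(\Lambda+1/\Lambda-2)1_{\mathcal E}\}\to0$, and so $\Lambda\to1$ in probability. The total variation distance equals $\mathrm E(1-1/\Lambda)_+$, which tends to zero. $\square$
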